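# Attitude Dynamics of Formation Centroid Maneuvering with Prescribed Performance: Bicycles, Chaos and the Hess–Appelrot Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how a distance-based formation can turn when its centroid is steered through a single leader by the prescribed performance protocol of Mehdifar et al. The agents are disturbance-free single integrators that start near a minimally and infinitesimally rigid target. In the limit of a vanishing steady-state error bound, each centroid path induces a diffeomorphism of the space of attitudes. For 3-D formations whose leader is not at the centroid, we classify these maps up to smooth approximation. There are four cases, decided by the position of the leader and the inertia tensor of the target. In the most symmetric case the formation behaves like a bicycle. In the generic case, closed centroid paths in an arbitrarily small ball approximate every diffeomorphism of SO(3) isotopic to the identity. For sufficiently small positive error bounds, suitable periodic commands create any number of coexisting chaotic attitude attractors, unless the Hess–Appelrot condition of rigid body mechanics holds. Under that condition, and in the plane, the steady-state entropy of every smooth periodic command tends to zero with the error bound.

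## 1. Introduction

Distance-based formation control regulates the shape of a group of agents and leaves its position and attitude free. Rozenheck, Zhao and Zelazo [2] steered the centroid by giving a velocity command to one leader. Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia [1] allowed time-varying commands, and obtained exact centroid velocity tracking with prescribed bounds on the distance errors. Higher-order agents have since been treated in [3]. These guarantees concern shape and translation, but the positions of the individual agents also depend on the attitude. The closest work on that motion is by Goldgraber Casspi and Zelazo [4,5], who analyze the rigid-body modes excited by one actuated agent in the linearized system.

The nonlinear attitude equation derived below is known in other settings. In the plane it is the bicycle equation, whose monodromy is a Möbius transformation [6,7]. In space it is the equation of a rigid cluster of beads pulled through a viscous fluid without hydrodynamic interaction [8,9]. Moths and Witten [10] showed that programmed forces can align colloidal bodies governed by equations of this form. In geometric control, vector fields can be *designed* so that their flows approximate arbitrary diffeomorphisms [11,12], and two suffice on compact homogeneous spaces [13]. Here the fields are dictated by the formation, and the issue is which formations have this property.

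In this paper, we ask what the leader's command can do to the attitude under the protocol of [1]. To our knowledge, this question has not been posed for formations, and the classification below is also new for the viscous model. The contributions are:

- In the rigid limit, we determine all attitude maps of a 3-D formation with an off-center leader, up to $C^\infty$ approximation and with no genericity assumption (Theorem 1).
- In the same setting, a single open-loop command can bring nearly all initial attitudes close to a prescribed one exactly when the leader is not on a principal axis (Corollary 1).
- For small positive steady-state bounds, we transfer the analysis to the actual closed loop (Theorem 2). The Hess–Appelrot condition [14] separates formations that can be driven to chaos from those whose entropy vanishes with the bound (Theorem 3).

Section 2 collects the tools and Section 3 states the problem. Sections 4 and 5 treat the rigid limit and the actual closed loop. Section 6 gives examples and Section 7 concludes.

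**Notations:** The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The matrices $\hat w$ and $\operatorname{cof}A$ are defined by $\hat wx=w\times x$ and $(\operatorname{cof}A)(x\times y)=Ax\times Ay$. The traceless part of $A$ is $A_0$. The time-one map of a vector field $Y$ is $e^Y$, and $h_{\rm top}$ denotes topological entropy. In the plane, cross products and angular velocities are scalars.

## 2. Preliminaries

### 2.1 Shape and Attitude Coordinates

Consider a graph with $n$ vertices and $l$ edges, and a noncollinear target $p=(p_1,\dots,p_n)$ in $\mathbb R^m$, $m\in\{2,3\}$, with $\sum_ip_i=0$. For an edge $e=(i,j)$, put
$$\eta_e(q)=\|q_i-q_j\|^2-\|p_i-p_j\|^2.$$
The rigidity matrix is $R=\frac12\partial\eta/\partial q$. Throughout, the target is minimally and infinitesimally rigid, that is, $\operatorname{rank}R(p)=l=mn-m(m+1)/2$.

Any $f\in\operatorname{im}R(q)^T$ is a sum of opposite pairs of vectors along edges. Therefore
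$$\sum_if_i=0,\qquad \sum_iq_i\times f_i=0.\tag{1}$$

**Lemma 1.** *On a neighborhood $\mathcal O$ of $0\in\mathbb R^l$ there is a smooth map $\eta\mapsto p(\eta)\in p+\operatorname{im}R(p)^T$ such that $p(0)=p$, the configuration $p(\eta)$ has errors $\eta$, and*
$$q_i=q_c+Qp_i(\eta),\qquad(q_c,Q,\eta)\in\mathbb R^m\times SO(m)\times\mathcal O,$$
*defines smooth coordinates on an open set of noncollinear configurations.*

*Proof.* Since $R(p)R(p)^T>0$, the restriction of $\eta$ to $p+\operatorname{im}R(p)^T$ is locally invertible. This affine space is the normal space to the orbit of $p$ under proper rigid motions, which act freely and properly near that orbit. The tubular neighborhood theorem applies. ∎

We call $Q$ the *attitude*. In molecular physics it is known as the Eckart frame.

### 2.2 Technical Lemmas

**Lemma 2.** *Let $\psi_s$ be a smooth family of diffeomorphisms of a closed manifold, with $\psi_s=\mathrm{id}+s^kY+O(s^{k+1})$ in local coordinates. Then $(\psi_{N^{-1/k}})^N\to e^Y$ in $C^\infty$ as $N\to\infty$.*

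This is the usual convergence theorem for consistent one-step methods, applied to the maps induced on jets of each order.

**Lemma 3** (Fenichel [15])**.** *Consider $\dot x=f(x,\zeta,\varepsilon)$, $\varepsilon^2\dot\zeta=F(x,\zeta,\varepsilon)$, with $x$ in a closed manifold and $f,F$ smooth near $\varepsilon=0$. Suppose $F(x,\zeta,0)=A\zeta+F_0(x)$ with $A$ Hurwitz. Fix $k\ge1$ and a sufficiently large $C_0$. For small $\varepsilon>0$ there is an invariant $C^k$ graph $\zeta=\zeta_\varepsilon(x)$ that uniformly attracts $\{\|\zeta\|\le C_0\}$. Moreover, $\zeta_\varepsilon\to-A^{-1}F_0$ in $C^k$.*

The cited theorem gives attraction of a neighborhood independent of $\varepsilon$. The larger set enters that neighborhood in time $O(\varepsilon^2)$ because $A$ is Hurwitz. Uniform attraction also shows that the graph does not depend on $k$.

By a *chaotic attractor* we mean a transitive uniformly hyperbolic attractor of positive entropy. Such attractors persist, with the same trapping neighborhoods, under $C^1$-small perturbations [16].

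**Lemma 4.**

1. (Plykin; see [16].) *Some smooth embedding of a closed disc into its interior has a chaotic attractor.*
2. (Bowen [17].) *If $\phi,\psi$ are continuous maps of compact metric spaces and $\pi\phi=\psi\pi$ for a continuous surjection $\pi$, then $h_{\rm top}(\phi)\le h_{\rm top}(\psi)+\sup_yh_{\rm top}(\phi,\pi^{-1}y)$.*
3. (Yomdin [18].) *For a smooth diffeomorphism $\phi$ of a closed manifold there is $C$ such that, for every $k\ge1$, convergence $\phi_j\to\phi$ in $C^k$ implies $\limsup_jh_{\rm top}(\phi_j)\le h_{\rm top}(\phi)+C/k$.*

## 3. Problem Statement

Fix positive constants $k_e,\underline b_e,\overline b_e,\alpha$. For $0<\varepsilon<1$, set
$$\rho(t)=\varepsilon+(1-\varepsilon)e^{-\alpha t},\qquad
\sigma_e(s)=\frac12\ln\frac{1+s/\underline b_e}{1-s/\overline b_e},\qquad B_e=k_e\sigma_e^2.$$
With this performance function on every edge, the maneuvering protocol of [1, Section 5] gives the closed loop
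$$\dot q=-R(q)^T\omega+nM_Lv(t),\qquad \omega_e=\rho^{-1}B_e'(\eta_e/\rho).\tag{2}$$
Here $M_L$ inserts a vector into the block of the leader $L$. A *command* is a smooth 1-periodic function $v$, expressed in a nonrotating frame.

**Assumption 1.** The box $\prod_e[-\underline b_e,\overline b_e]$ lies in $\mathcal O$. The initial configuration lies in the chart of Lemma 1, with $\eta(0)$ in the interior of the box.

By (1), $\dot q_c=v$. Write $\dot Q=Q\hat\Omega$. Differentiating $\eta$, and taking moments about $q_c$ in (2), gives
$$\dot\eta=-2G(\eta)\omega+W(\eta)Q^Tv,\tag{3}$$
$$J(\eta)\Omega+\Gamma(\eta)\dot\eta=n\,p_L(\eta)\times Q^Tv.\tag{4}$$
The coefficients, evaluated at $p(\eta)$, are
$$G=RR^T,\quad W=2nRM_L,\quad J=\sum_i(\|p_i\|^2I-p_ip_i^T),\quad \Gamma=\sum_ip_i\times\frac{\partial p_i}{\partial\eta}.$$
In the plane, $J=\sum_i\|p_i\|^2$. Both $G$ and $J$ are positive definite, and $\Gamma(0)=0$ by (1).

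From now on, write $J=J(0)$ and $r=p_L(0)$. Setting $\eta=0$ in (4) gives the *rigid limit*
$$\dot Q=Q\hat\Omega,\qquad \Omega=nJ^{-1}(r\times Q^Tv),\tag{5}$$
which is justified in Section 5. Its time-one map $\phi_v$ is the *attitude map*. It depends only on the centroid path, and not on its parametrization.

***Objective:*** Determine which maps $\phi_v$ can occur, and what they imply for (2).

For $m=2$ and $r\ne0$, the heading $z=Qr/\|r\|$ obeys the bicycle equation
$$\dot z=\ell^{-1}\big(v-(v\cdot z)z\big),\tag{6}$$
with wheelbase $\ell=J/(n\|r\|)$. For $m=3$ and $r\ne0$, the answer depends on two conditions.

- **(H)** The form $x^TJ^{-1}x$ is a multiple of $\|x\|^2$ on $r^\perp$.
- **(P)** The vector $r$ is an eigenvector of $J$.

Condition (H) is the Hess–Appelrot condition for the heavy top, with the leader in place of the center of gravity. Unless $J$ is scalar, it confines $r$ to at most two lines.

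## 4. Attitude Analysis in the Rigid Limit

In this section $m=3$ and $r\neq0$. Rotate the target so that $r=\|r\|e_3$ and $(J^{-1})_{12}=0$. Then $\Omega=TQ^Tv$, where
$$T=nJ^{-1}\hat r=\begin{pmatrix}0&-a_1&0\\a_2&0&0\\h_1&h_2&0\end{pmatrix},\qquad a_1,a_2>0.\tag{7}$$
Put $h=(h_1,h_2,0)^T$. Condition (H) means $a_1=a_2$, and (P) means $h=0$. Under (H), the heading $z=Qe_3$ satisfies (6) with $\ell=1/a_1$.

### 4.1 An Algebra of Matrices

For $A\in\mathbb R^{3\times3}$ and $v\in\mathbb R^3$, let $X^A_v$ be the vector field on $SO(3)$ with angular velocity $AQ^Tv$. Put $\gamma=Q^Tv$ and $\gamma'=Q^Tw$. Since $\dot\gamma=\gamma\times\Omega$, the bracket $[X^A_v,X^B_w]$ has angular velocity
$$B(\gamma'\times A\gamma)-A(\gamma\times B\gamma')+A\gamma\times B\gamma'.$$
Using $A\gamma\times\gamma'+\gamma\times A\gamma'=((\operatorname{tr}A)I-A^T)(\gamma\times\gamma')$, we obtain
$$[X^A_v,X^A_w]=X^{A^\#}_{v\times w},\qquad [X^I_v,X^A_w]=-X^A_{v\times w},\tag{8}$$
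where
$$A^\#=AA^T-(\operatorname{tr}A)A+\operatorname{cof}A.$$

Call a linear space of matrices an *algebra* if it is closed under $\#$. This operation commutes with conjugation by rotations, and
$$(A+cI)^\#=A^\#-2cA-c^2I,\qquad \hat e_3^{\,\#}=I.\tag{9}$$
Identify a traceless matrix $A=\Sigma+\hat w$, where $\Sigma$ is symmetric, with the pair $(\Sigma,w)$. By Cayley–Hamilton, $A^\#\equiv2\Sigma(\Sigma-\hat w)$ modulo $I$. Hence
$$(A^\#)_0=\big(2(\Sigma^2)_0+[\hat w,\Sigma],\ \Sigma w\big).\tag{10}$$

For a unit vector $u$, let $\mathcal D_u$ be the space of matrices commuting with the half-turn $2uu^T-I$, and let
$$\mathcal F_u=\{cI+\tau\hat u+uy^T:\ c,\tau\in\mathbb R,\ y\in\mathbb R^3\}.$$

**Lemma 5.** *Suppose an algebra $\mathcal A$ contains $I$ and a nonsymmetric matrix that lies in no $\mathcal F_u$. Then $\mathcal A=\mathbb R^{3\times3}$, or $\mathcal A=\mathcal D_u$ for some $u$.*

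*Proof.* Let $\mathcal A_0$ be the traceless part of $\mathcal A$. In this proof, $\#$ denotes the map (10). Its derivative at any point of $\mathcal A_0$ preserves $\mathcal A_0$.

Let $\mathcal S$ be the space of symmetric matrices in $\mathcal A_0$. By (10), $\mathcal S+\mathbb RI$ is closed under squaring. It therefore contains the spectral projections of its elements.

*Step 1: $\dim\mathcal S\ge2$.* Suppose not. We first find a unit vector $u$ and a nonzero element
$$Z=(s_0\Delta,\tau_0u)\in\mathcal A_0,\qquad\Delta=3uu^T-I,$$
such that $\mathcal S\subset\mathbb R\Delta$.

If $\dim\mathcal S=1$, take a rank-one spectral projection $uu^T$ of a nonzero element of $\mathcal S$, and put $Z=(\Delta,0)$.

If $\mathcal S=0$, choose a nonzero $Z=(\Sigma,w)\in\mathcal A_0$ with $Z^\#\in\mathbb RZ$. Its existence is a known fact about real quadratic maps [19]. Indeed, it is trivial in dimension one. In higher dimension, either $\#$ has a nontrivial zero, or it induces an even self-map of the unit sphere, which has even degree and hence a fixed point. We have $w\ne0$ because $\mathcal S=0$. By (10), $[\hat w,\Sigma]$ is a polynomial in $\Sigma$. It is also trace-orthogonal to every such polynomial, so it vanishes. Thus $Z$ has the required form, with $u=w/\|w\|$.

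Take $u$ as the third basis vector, and use the coordinates
$$s=\tfrac12\Sigma_{33},\quad\tau=w_3,\quad
\beta=\tfrac12(\Sigma_{11}-\Sigma_{22})+i\Sigma_{12},\quad
\mu=\Sigma_{13}+i\Sigma_{23},\quad\nu=w_1+iw_2.$$
Formula (10) becomes
$$\begin{aligned}
\beta^\#&=(-4s+2i\tau)\beta+\mu(\mu-i\nu),\\
\mu^\#&=(2s+i\tau)\mu-3is\nu+\beta(2\bar\mu-i\bar\nu),\\
\nu^\#&=\tau\mu-s\nu+\beta\bar\nu.
\end{aligned}\tag{11}$$
Also $s^\#=2s^2$ and $\tau^\#=2s\tau$, up to terms quadratic in $(\beta,\mu,\nu)$.

The derivative of $\#$ at $Z$ is therefore block diagonal. Its eigenvalues as a real operator are:

- $-4s_0\pm2i\tau_0$ on the $\beta$-plane;
- $2s_0$ and $-s_0\pm i\tau_0$ on the $(\mu,\nu)$-space;
- $4s_0$ and $2s_0$ on the $(s,\tau)$-plane.

Since $(s_0,\tau_0)\ne0$, the first group is disjoint from the others. The projection onto the $\beta$-plane is thus a polynomial in this derivative, and preserves $\mathcal A_0$. That plane consists of symmetric matrices and meets $\mathbb R\Delta$ only in zero. Hence $\beta=0$ throughout $\mathcal A_0$.

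By (11), $\mu(\mu-i\nu)=0$ throughout $\mathcal A_0$, so one of the two factors vanishes identically. If $\mu=i\nu$, then $\mathcal A\subset\mathcal F_u$, because $\mu-i\nu=A_{13}+iA_{23}$. If $\mu=0$, then (11) gives $s\nu=0$. Each element of $\mathcal A_0$ is then skew-symmetric or lies in $\mathcal F_u$. Every skew-symmetric matrix lies in some $\mathcal F_{u'}$, so both alternatives contradict the hypothesis.

*Step 2.* By Step 1, $\mathcal A$ contains two distinct rank-one orthogonal projections. Their difference is nonzero, singular and traceless, so it has three distinct eigenvalues. In a suitable positively oriented orthonormal basis, $\mathcal A$ therefore contains all diagonal matrices.

For cyclic $(i,j,k)$, let $\Pi_i=\operatorname{span}(e_je_k^T,e_ke_j^T)$. The derivative of $\#$ at a traceless matrix $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ acts on $\Pi_i$ by
$$(\Sigma_{jk},w_i)\mapsto\big(-2\lambda_i\Sigma_{jk}+(\lambda_j-\lambda_k)w_i,\ \lambda_iw_i\big).$$
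For $\lambda=(1,2,-3)$ the six eigenvalues are distinct. Hence the off-diagonal part of $\mathcal A$ is $\bigoplus_i(\mathcal A\cap\Pi_i)$. The only line in $\Pi_i$ that is invariant for all $\lambda$ is the symmetric one. Consequently, $\Pi_i\subset\mathcal A$ as soon as some element of $\mathcal A$ has $w_i\ne0$.

Since $\mathcal A$ contains a nonsymmetric matrix, we may assume $\Pi_3\subset\mathcal A$, that is, $\mathcal D_{e_3}\subset\mathcal A$. If the inclusion is strict, $\mathcal A$ contains a nonzero symmetric $\Sigma$ in one of $\Pi_1,\Pi_2$. The second component of $(\Sigma,e_3)^\#$ is $\Sigma e_3$, so the other plane lies in $\mathcal A$. Repeating the argument gives both planes. ∎

**Lemma 6.** *Let $\mathcal T$ be an algebra containing the matrix (7). Then $\mathcal T$ contains $I$ and $\hat e_3$. It contains $\mathcal F_{e_3}$ if only (H) holds, $\mathcal D_{e_3}$ if only (P) holds, and every matrix if neither holds.*

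*Proof.* By (9), $\mathcal A=\mathcal T+\mathbb RI$ is an algebra. We first prove the claims for $\mathcal A$. If both conditions hold, then $T=a_1\hat e_3$ and there is nothing to show.

Suppose only (H) holds, and put $u=e_3$. For $y\perp u$, direct calculation gives
$$(c\,uu^T+\tau\hat u+uy^T)^\#=\tau^2I+\|y\|^2uu^T+u(\tau\,u\times y-cy)^T.$$
Since $T=a_1\hat u+uh^T$, the algebra $\mathcal A$ contains $S=\|h\|^2uu^T+a_1u(u\times h)^T$. It also contains
$$(T+S)^\#-T^\#-S^\#=-(a_1^2+\|h\|^2)\,uh^T.$$
We obtain in turn $uh^T$, $\hat u$, $uu^T$ and $u(u\times h)^T$. Together with $I$, these span $\mathcal F_u$.

Suppose (H) fails. The matrix $T$ is not symmetric. If $T\in\mathcal F_u$, then $\hat uT=c\hat u+\tau\hat u^2$. This matrix is nonzero because $T$ has rank two, so its kernel is $\mathbb Ru$. As $Te_3=0$, we get $u=\pm e_3$ and $a_1=a_2$, a contradiction. Thus Lemma 5 applies.

A half-turn commuting with $T$ preserves $\ker T=\mathbb Re_3$. It also fixes the axial vector of the skew part of $T$, whose third component is $(a_1+a_2)/2\neq0$. It therefore fixes $e_3$. So $\mathcal A=\mathcal D_u$ is possible only if $u=\pm e_3$ and $h=0$. This proves the claims for $\mathcal A$.

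In every case, $A=\hat e_3+cI$ belongs to $\mathcal T$ for some real $c$. By (9), $A^\#+2cA=(1+c^2)I$. Hence $\mathcal T=\mathcal A$. ∎

### 4.2 The Generated Vector Fields

Let $x,y,z$ be the columns of $Q$, and let $E_k$ be the field with constant angular velocity $e_k$. Then $[E_1,E_2]=E_3$ and
$$E_1(x,y,z)=(0,z,-y),\quad E_2(x,y,z)=(-z,0,x),\quad E_3(x,y,z)=(y,-x,0).$$
Thus $E_3$ rolls the formation about its heading $z$. Define
$$\mathfrak m=\{X^I_v+X^{\hat e_3}_w:\ v,w\in\mathbb R^3\},\qquad
\mathfrak n=\{fE_3:\ f\in C^\infty,\ E_3^3f+E_3f=0\}.$$
The fields in $\mathfrak m$ commute with $E_3$, and project bijectively onto the Möbius fields $\dot z=v\times z+w-(w\cdot z)z$ of the sphere. The fields in $\mathfrak n$ fix the heading and restrict to Möbius fields on each roll circle.

With $D=\operatorname{diag}(-1,-1,1)$, define a space $\mathfrak h$ of vector fields as follows.

| Case | (H) | (P) | $\mathfrak h$ |
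|---|---|---|---|
| (a) | holds | holds | $\mathfrak m$ |
| (b) | holds | fails | $\mathfrak m+\mathfrak n$ |
| (c) | fails | holds | all smooth fields invariant under $Q\mapsto QD$ |
| (d) | fails | fails | all smooth fields |

By (7), every $X_v^T$ belongs to $\mathfrak h$.

**Lemma 7.** *The Lie algebra $\mathfrak g$ generated by the fields $X^T_v$ is spanned by their brackets of length at least two. Its $C^\infty$ closure contains $\mathfrak h$.*

*Proof.* By (8), the set $\{A:X^A_v\in\mathfrak g\text{ for all }v\}$ is an algebra, so Lemma 6 applies to it. In particular, $\mathfrak m\subset\mathfrak g$, which settles case (a). The second identity in (8) puts the generators in $[\mathfrak g,\mathfrak g]$, which proves the first claim.

*Case (b).* The fields $x_jE_3$, $y_jE_3$, $z_jE_3$ lie in $\mathfrak g$. Repeated use of $[z_iE_3,gE_3]=z_i(E_3g)E_3$ gives $f(z)x_jE_3\in\mathfrak g$ for every polynomial $f$. Moreover,
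$$\sum_j[f(z)x_jE_3,\,y_jE_3]=-2f(z)E_3.$$
If $gE_3\in\mathfrak n$, put $g_1=-E_3^2g$. Both $g-g_1$ and $F=g_1x+(E_3g_1)y$ are annihilated by $E_3$, so they are smooth functions of $z$. Since $g_1=F\cdot x$, polynomial approximation finishes this case.

*Case (c).* As $z=x\times y$, every polynomial function on $SO(3)$ is a polynomial in $x,y$. Let $\mathcal P^{\pm\pm}$ denote those of given parity in $x$ and in $y$, with $+$ meaning even. The invariant polynomial fields are the fields $\sum_kf_kE_k$ with
$$f_1,f_2\in\mathcal P^{+-}+\mathcal P^{-+},\qquad f_3\in\mathcal P^{++}+\mathcal P^{--}.$$
They are dense in $\mathfrak h$, by polynomial approximation and averaging. We show that they lie in $\mathfrak g$.

Lemma 6 supplies $x_jE_1$, $y_jE_1$, $x_jE_2$ and $y_jE_2$. Repeated brackets with $x_iE_1$ give $f(x)y_jE_1$ for even polynomials $f$, and $f(x)z_jE_1$ for odd $f$. For even $f$ and cyclic $(i,j,k)$,
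$$[f(x)y_jE_1,\,y_kE_1]=f(x)x_iE_1.$$
So $f(x)E_1\in\mathfrak g$ for odd $f$. In the same way, $g(y)z_jE_2$ and $g(y)E_2$ lie in $\mathfrak g$ for odd $g$.

We now use a bracket identity of the kind employed by Kaliman and Kutzschebauch [20]. For odd $f(x)$ and $g(y)$,
$$[z_jfE_1,\,gE_2]-[fE_1,\,z_jgE_2]=fg\,(y_jE_2-x_jE_1).$$
Hence $F(y_jE_2-x_jE_1)\in\mathfrak g$ for all $F\in\mathcal P^{--}$. Take $F=Kx_j$ with $K\in\mathcal P^{+-}$, and sum over $j$. Since $x\cdot y=0$ and $\|x\|=1$, this gives $\mathcal P^{+-}E_1\subset\mathfrak g$. Next, for $F\in\mathcal P^{++}$ and cyclic $(i,j,k)$,
$$[Fy_jE_1,\,y_kE_1]+[y_jE_1,\,Fy_kE_1]=2Fx_iE_1,$$
so $\mathcal P^{-+}E_1\subset\mathfrak g$. Exchanging the roles of $x$ and $y$ gives both parity classes for $E_2$.

Finally, for $f,g\in\mathcal P^{+-}+\mathcal P^{-+}$,
$$[fE_1,gE_2]=fgE_3+f(E_1g)E_2-g(E_2f)E_1.$$
The last two terms are already in $\mathfrak g$. The products $fg$ span $\mathcal P^{++}+\mathcal P^{--}$, including the constant $1=\sum_jx_j^2$.

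*Case (d).* The preceding argument applies to the half-turn about each coordinate axis. These three half-turns commute, and their product is the identity. Each of their joint eigenspaces on polynomial fields is therefore fixed by at least one of them. Thus $\mathfrak g$ contains every polynomial field. ∎

### 4.3 Main Result

Let $\mathcal H$ be the group of time-one maps of smooth time-dependent fields with values in $\mathfrak h$. In case (a) it is the six-dimensional Möbius group. In case (d) it consists of all diffeomorphisms of $SO(3)$ isotopic to the identity.

**Theorem 1.** *Let $m=3$ and $r\ne0$. Every attitude map $\phi_v$ belongs to $\mathcal H$. Conversely, for every $\varrho>0$, each element of $\mathcal H$ is a $C^\infty$ limit of attitude maps of commands whose centroid paths are closed and stay within distance $\varrho$ of their starting point.*

*Proof.* The first assertion holds because $X^T_v\in\mathfrak h$. The converse has three phases.

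*Phase I.* Fix $\varrho$. Let $\mathcal L$ be the $C^\infty$ closure, in the diffeomorphism group, of the attitude maps of closed polygons based at $0$ and contained in the ball of radius $\varrho$. Concatenation shows that $\mathcal L$ is closed under composition. Each such polygon is the path of a command, since it can be traversed with a speed that vanishes to infinite order at the corners. It suffices to prove $\mathcal H\subset\mathcal L$.

*Phase II.* Let $Y$ be a bracket of length $k\ge2$ of the fields $X^T_{v_1},\dots,X^T_{v_k}$. The corresponding iterated commutator of the segments $sv_1,\dots,sv_k$ is a closed polygon of length $O(s)$. Its attitude map is $\mathrm{id}+s^kY+O(s^{k+1})$. Traverse it $N$ times with $s=N^{-1/k}$. Lemma 2 gives $e^Y\in\mathcal L$.

*Phase III.* By Lemma 7, any $Y\in\mathfrak g$ is a sum $Y_1+\dots+Y_j$ of such brackets, with scalars absorbed into the vectors. Lemma 2, applied to $e^{sY_1}\circ\dots\circ e^{sY_j}$, gives $e^Y\in\mathcal L$. By density, the same holds for every $Y\in\mathfrak h$. Approximating a time-dependent field by fields that are piecewise constant in time completes the proof. ∎

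**Corollary 1.** *Let $m=3$, $r\ne0$ and $Q_*\in SO(3)$. Condition (P) fails if and only if, for every $\delta>0$, some $\phi_v$ maps all attitudes outside a set of Haar probability $\delta$ to within $\delta$ of $Q_*$.*

*Proof.* Under (P) we have $\phi_v(QD)=\phi_v(Q)D$. At most half of the attitudes can then be mapped into a small ball.

Otherwise $\mathfrak h\supset\mathfrak m+\mathfrak n$. Let $x_*,z_*$ be the first and third columns of $Q_*$. The flow of $X^{\hat e_3}_{z_*}$ takes each attitude with $z\ne-z_*$ to a limit on the circle $z=z_*$. The limit map commutes with rolling, so the limiting roll angle $\psi$, measured from $Q_*$, is uniformly distributed. On this circle, the field $(x_*\cdot y)E_3\in\mathfrak n$ reads $\dot\psi=-\sin\psi$.

Apply the first flow for time $t_1$ and then the second for time $t_2$. As $t_1\to\infty$ and then $t_2\to\infty$, almost every attitude tends to $Q_*$. This gives convergence in measure, and Theorem 1 applies. ∎

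**Remark 1.** Since $\mathcal H$ is a group, any of its elements can be approximated by appending small loops to any given centroid path. Allowing a longer period makes the required speed as small as desired.

**Remark 2.** The constructed paths may be long and sharply curved. A curvature bound does restrict the motion. For a unit-speed path of curvature at most $\kappa$, let $\vartheta$ be the angle between $z$ and $v$. By (7),
$$\tfrac{d}{dt}\cos\vartheta=a_2\gamma_1^2+a_1\gamma_2^2+z\cdot\dot v\ \ge\ \min(a_1,a_2)\sin^2\vartheta-\kappa\sin\vartheta.$$
Thus, in the rigid limit, a leader that starts ahead of the centroid stays ahead whenever $\kappa<\min(a_1,a_2)$.

## 5. Extension to Positive Performance Bounds

We return to (2), with $m\in\{2,3\}$ and any leader.

**Theorem 2.** *Let Assumption 1 hold and fix a command $v$. For all sufficiently small $\varepsilon>0$ there is a $C^1$ diffeomorphism $\phi_{v,\varepsilon}$ of $SO(m)$ with the following properties.*

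1. *It is the period map of (3)–(4), with $\rho\equiv\varepsilon$, on an attracting invariant manifold.*
2. *For each $k$, it is $C^k$ for small $\varepsilon$ and converges to $\phi_v$ in $C^k$ as $\varepsilon\to0$.*
3. *With the decreasing function $\rho(t)$, every solution of (2) exists for all time and satisfies*
$$\operatorname{dist}\big(Q(j+1),\phi_{v,\varepsilon}(Q(j))\big)\to0\quad\text{as the integer }j\to\infty,\tag{12}$$
*uniformly on compact sets of admissible initial conditions.*

*Proof.* *Phase I.* We sharpen the Lyapunov estimate of [1]. All constants are positive and independent of $\varepsilon$ and of the initial condition. Since $\sigma_e'$ is bounded away from zero,
$$B_e'(s)^2\ge cB_e(s),\qquad B_e(s)\ge cs^2.$$
Let $V=\sum_eB_e(\eta_e/\rho)$. On the box, $G$ is uniformly positive definite and $W$ is bounded. Also $|\dot\rho/\rho|\le\alpha$. Hence (3) and Young's inequality give
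$$\dot V=\omega^T(\dot\eta-\eta\dot\rho/\rho)\le-c_1\|\omega\|^2+C\le-c_2\rho^{-2}V+C.$$
So $V$ is bounded, $\eta/\rho$ stays in a compact subset of the open box, and the solution is global.

Eventually $\rho\le2\varepsilon$, and after a further finite time $V\le C_1\varepsilon^2$. Therefore
$$\|\eta(t)\|\le C_0\varepsilon^2\quad\text{for all large }t.\tag{13}$$
The entry time is uniform on compact sets of initial conditions. The same argument applies when $\rho\equiv\varepsilon$.

*Phase II.* Let $\rho\equiv\varepsilon$ and $\eta=\varepsilon^2\zeta$. Then $\omega_e=B_e'(\varepsilon\zeta_e)/\varepsilon$ extends smoothly to $\varepsilon=0$, with value $B_e''(0)\zeta_e$. Put $K_0=\operatorname{diag}(B_e''(0))>0$. Equation (3) becomes $\varepsilon^2\dot\zeta=F$, where $F$ is smooth and
$$F|_{\varepsilon=0}=-2G(0)K_0\zeta+W(0)Q^Tv(t).$$
The matrix $-2G(0)K_0$ is Hurwitz. Equation (4) becomes
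$$\Omega=J(\varepsilon^2\zeta)^{-1}\big(n\,p_L(\varepsilon^2\zeta)\times Q^Tv-\Gamma(\varepsilon^2\zeta)F\big).$$
This is smooth, and it reduces to (5) at $\varepsilon=0$ because $\Gamma(0)=0$. Apply Lemma 3 with slow variable $(t,Q)\in(\mathbb R/\mathbb Z)\times SO(m)$. The period map on the invariant graph has properties 1 and 2.

*Phase III.* Fix a small $\varepsilon$. As $t\to\infty$, the vector field of (3)–(4) approaches that of Phase II, uniformly on compact subsets of the domain of the latter. By (13) and Gronwall's inequality, solutions of the two systems that agree at a sufficiently late time remain arbitrarily close over any fixed time interval. Uniform attraction then shows that the actual solution approaches the invariant graph. Comparison over one further period gives (12). ∎

**Theorem 3.** *Let Assumption 1 hold.*

1. *Suppose $m=3$, $r\ne0$, and (H) fails. For every integer $N\ge1$ and every $\varrho>0$, there is a command with a closed centroid path in a ball of radius $\varrho$ such that, for all sufficiently small $\varepsilon$, the map $\phi_{v,\varepsilon}$ has at least $N$ chaotic attractors. Each attracts the sampled attitudes $Q(j)$ of (2) from a nonempty open set of initial configurations.*
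2. *In every other case, and for every command, $h_{\rm top}(\phi_v)=0$ and $h_{\rm top}(\phi_{v,\varepsilon})\to0$ as $\varepsilon\to0$.*

*Proof.* 1. Take the product of the square of Plykin's map with an increasing contraction of an interval. This is an orientation-preserving embedding of a compact convex subset of $\mathbb R^3$, and it has a chaotic attractor. It is isotopic to the inclusion. By isotopy extension, it is the restriction of the time-one map of a compactly supported time-dependent field.

Place copies of this field in coordinate balls $U_1,\dots,U_N\subset SO(3)$ such that all the sets $U_i$ and $U_iD$ are disjoint. Extend it to be invariant under $Q\mapsto QD$. Its time-one map belongs to $\mathcal H$ in both cases (c) and (d). By Theorem 1, Theorem 2 and persistence, there is a command for which $\phi_{v,\varepsilon}$ has $N$ chaotic attractors whenever $\varepsilon$ is small.

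Let $U$ be an open trapping neighborhood of one of them. Thus $\phi_{v,\varepsilon}(\overline U)\subset U$, and the attractor is $\bigcap_{j\ge0}\phi_{v,\varepsilon}^j(\overline U)$. Consider all initial attitudes, with $\eta(0)$ in a small closed ball about zero. By (12), there is $j_0$ such that $Q(j_0)\in U$ implies $Q(j)\in U$ for all $j\ge j_0$.

For $\eta(0)=0$, the map $Q(0)\mapsto Q(j_0)$ is homotopic to the identity, and hence surjective. So $Q(j_0)\in U$ on a nonempty open set of initial conditions. For these, (12) shows that the limit set of $Q(j)$ is an invariant subset of $\overline U$. It therefore lies in the attractor.

2. If $r=0$, then $\phi_v$ is the identity. If $m=2$, it is a circle diffeomorphism. Both have zero entropy.

Under (H), equation (6) shows that $\phi_v$ covers a Möbius map of the heading sphere, which has zero entropy. The fibers are circles, mapped homeomorphically onto one another. In a $(j,\delta)$-separated subset of a fiber, each arc between consecutive points has length at least $\delta$ at one of $j$ times. Such a set has $O(j/\delta)$ points, so the fiber entropy is zero. Bowen's inequality gives $h_{\rm top}(\phi_v)=0$.

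The last assertion follows from Theorem 2 and Yomdin's inequality, by letting $k\to\infty$. ∎

**Remark 3.** The shape and centroid give no warning of this behavior through their error bounds. The centroid follows its periodic path exactly, and by (13) the steady-state distance errors are $O(\varepsilon^2)$. The required smallness of $\varepsilon$ depends on the command.

## 6. Examples

The following examples are computed analytically.

### 6.1 The Pentagon

The maneuvering simulation of [1] uses a regular pentagon of circumradius one, so $\ell=1$. Its command is $v=(\sin(t/2),\cos(t/2))$. By (6), the signed angle from $v$ to the heading satisfies $\dot\vartheta=\frac12-\sin\vartheta$ in the rigid limit. Almost every solution locks at $30^\circ$. On a circular path of radius less than one there would be no equilibrium, and the formation would keep turning relative to its velocity.

### 6.2 The Tetrahedron

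The tetrahedron used for formation acquisition in [1] has base edges $1.5$ and lateral edges $2.5$. Its principal moments are $5.25$, $5.25$ and $2.25$.

If the apex leads, both (H) and (P) hold, and only Möbius attitude maps occur. A base vertex lies neither on the symmetry axis nor in the plane through the centroid perpendicular to it. If it leads, both conditions fail, and every diffeomorphism isotopic to the identity can be approximated. The choice of leader alone moves this formation from case (a) to case (d).

### 6.3 Three Agents in Space

For a noncollinear triangle in $\mathbb R^3$, the normal lies in $r^\perp$ and carries the strictly largest principal moment. Hence (H) always fails, and Theorem 3 yields chaotic attractors for every such triangle and every leader.

Writing the followers as $-r/2\pm d$ gives $\sum_ip_ip_i^T=\frac32rr^T+2dd^T$. So (P) holds exactly when $d\perp r$. Open-loop alignment in the sense of Corollary 1 is therefore possible exactly when the two sides at the leader have different lengths.

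## 7. Conclusion

We classified the attitude maps of single-leader centroid maneuvering in the rigid limit, and transferred the consequences to the prescribed performance closed loop with a small steady-state bound. For 3-D formations with an off-center leader, the Hess–Appelrot condition is the only obstruction to chaos that survives the rigid limit. A leader on a principal axis is the only obstruction to open-loop alignment in that limit. We have not determined the least curvature or length of a centroid path that produces chaos.
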